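# Brief Announcement: A One-Variable Derivation of the 2D, 2.5D and 3D Algorithms for Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Xu, Sukumaran-Rajam, Rountev and Sadayappan obtained 2D, 2.5D and 3D distributed algorithms for convolutional neural networks (CNNs) by solving a two-level tiling problem. Their solution uses an exchange argument, four subcases and the Karush–Kuhn–Tucker conditions, and is carried out for one class of loop orders. We replace it with a single inequality and the minimization of a function of one variable. The argument covers all memory regimes and all their loop orders at once. It also determines exactly when the stated costs are attained.

## CCS CONCEPTS

• **Theory of computation** → **Distributed algorithms**; **Parallel algorithms**.

## KEYWORDS

convolution; loop tiling; communication cost

## 1 INTRODUCTION

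Distributed matrix multiplication can trade memory for communication, as the 2D [11], 2.5D [10] and 3D [4] algorithms show. Li et al. [8] established the same trade-off for the CNN computation

$$Out[b,k,w,h]=\sum_{c,r,s} In[b,c,\sigma_w w+r,\sigma_h h+s]\cdot Ker[k,c,r,s],$$

where each index $i$ takes $N_i$ values and $\sigma_w,\sigma_h$ are the strides. Their main result gives the optimal data movement in a two-level tiling model (Tables 1 and 2 of [8]), together with a distributed algorithm whose only extra cost is each processor's share of the inputs. Their proof first shows that an optimum has one of two forms. It then splits each form into two subcases, solves these by the arithmetic-geometric mean (AM–GM) inequality or the Karush–Kuhn–Tucker (KKT) conditions, and compares the answers.

Several ingredients of our proof are known. The AM–GM step is used in Case 1 of [8], and Chen, Han and Wang [3] balance input and kernel traffic in the same way on one processor. For matrix multiplication, Kwasniewski et al. [6] derive the 2.5D and 3D cost expressions from local domains with a square cross-section. Al Daas et al. [1] use the fact that a processor must access its share of every matrix, and solve the resulting memory-independent problem by KKT. Classifying algorithms by the operand that stays in place is also standard [9]. Lower bounds for arbitrary CNN schedules appear in [2, 5]; here, as in [8], optimality refers to tiled schedules.

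Our observation is that the form of an optimum need not be found first. The cost of *every* tiling is bounded below by a function of one number, the footprint of its stationary tile, and the cases of [8] are pieces of this function. We minimize it in Sec. 2.1 and pass to distributed memory in Sec. 2.2. A few statements of [8] need a proviso or a correction, which we justify where they arise.

## 2 BACKGROUND

We use the model of [7, 8]. The loops $b,h,w,c,k$ have tile sizes $T_i$, and $r,s$ are untiled. The tile loops $b,h,w$ stay adjacent and act as one index $bhw$, with $T_{bhw}=T_bT_hT_w$ and similarly for other sizes.

Each tensor lacks exactly one of the three indices: *Out* lacks $c$, *In* lacks $k$, and *Ker* lacks $bhw$. Define

$$a_c=1,\qquad a_k=\sigma_w\sigma_h,\qquad a_{bhw}=N_rN_s,\qquad K=\sqrt{a_ca_ka_{bhw}}.$$

Throughout, $(x,y,z)$ is an ordering of $c,k,bhw$. A tile's footprint in the tensor lacking $z$ is $a_zT_xT_y$, except that the halo multiplies the footprint in *In* by

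$$\eta=\Big(1+\frac{N_r-1}{\sigma_wT_w}\Big)\Big(1+\frac{N_s-1}{\sigma_hT_h}\Big)\ge1.$$

As in [8], sizes are real numbers during optimization, and are assumed to be integers that divide evenly when a schedule is executed.

## 2.1 Parallel CNN: Global Virtual Memory

There are $P$ processors, each with $M$ words of local memory and access to a global memory. Each executes, tile by tile, a box of iterations with sides $W_i$:

$$1\le T_i\le W_i\le N_i,\qquad W_cW_kW_{bhw}=V:=N_cN_kN_{bhw}/P. \tag{1}$$

The problem is the following: *choose the $W_i$, the $T_i$ and the order of the tile loops to minimize the words moved per processor, subject to one tile fitting in local memory.*

```
for xt = 0:Wx/Tx
 for yt = 0:Wy/Ty
  // move one tile of the tensor lacking z
  for zt = 0:Wz/Tz
   // move one tile of each of the other two tensors
   CNNTile(xt, yt, zt)
```
**Listing 1: Local schedule with $z$ innermost. Input tiles are loaded before use, and output tiles are added to global memory after use.**

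We call the tensor lacking $z$ *stationary*. In Listing 1 it is moved $W_xW_y/(T_xT_y)$ times, and the other two are each moved $V/(T_xT_yT_z)$ times. For $z=c$, multiplying by the footprints gives Eq. 3 of [8]:

$$\begin{aligned}
cost&=W_kW_{bhw}+V\Big(\frac{a_{bhw}}{T_{bhw}}+\frac{\eta\,a_k}{T_k}\Big),\\
g&=T_kT_{bhw}+T_c\,(a_{bhw}T_k+\eta\,a_kT_{bhw})\le M.
\end{aligned} \tag{2}$$

The problem solved in closed form in [8] discards the halo and charges only the stationary tile against a capacity $M_L$. For any $z$, it is to minimize

$$cost_L=a_zW_xW_y+V\Big(\frac{a_x}{T_x}+\frac{a_y}{T_y}\Big)\quad\text{subject to Eq. 1 and } a_zT_xT_y\le M_L. \tag{3}$$

The case $z=c$ is Eq. 4 of [8], where the other two cases are left implicit. Put

$$A_z=a_zN_xN_y/P,\qquad D=(KV)^{2/3}.$$

Thus $A_z$ is one processor's share of the stationary tensor.

**Lower Bound:** Take any feasible point and let $t=a_zT_xT_y$. The first term of $cost_L$ is at least $t$, because $W_i\ge T_i$. It also equals $a_zV/W_z$, which is at least $A_z$ because $W_z\le N_z$. The two fractions in Eq. 3 have product $K^2/t$, so AM–GM gives

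$$cost_L\ \ge\ f(t):=\max(A_z,t)+\frac{2KV}{\sqrt t}. \tag{4}$$

The function $f$ is continuous. It strictly decreases for $t<A_z$, and has derivative $1-(D/t)^{3/2}$ for $t>A_z$. Hence it strictly decreases up to $\max(A_z,D)$ and strictly increases afterwards. Since $t\le M_L$,

$$cost_L\ge f(m),\qquad\text{where } m=\min\big(M_L,\max(A_z,D)\big). \tag{5}$$

**Attainment:** Equality holds exactly when $t=m$, the two fractions are equal, and the first term is $\max(A_z,m)$. Equivalently,

$$T_x=\frac{a_x\sqrt m}{K},\qquad T_y=\frac{a_y\sqrt m}{K},\qquad W_z=\frac{a_zV}{\max(A_z,m)}. \tag{6}$$

For the bound to be attained, these three sizes must therefore be *in range*, meaning that each lies in its interval $[1,N_i]$. This also suffices. As $(W_x,W_y)$ increases from $(T_x,T_y)$ to $(N_x,N_y)$, the quantity $a_zW_xW_y$ increases from $m$ to $PA_z$, so at some point it equals $\max(A_z,m)$. That point, with $T_z=1$, satisfies Eq. 1.

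**Loop Order:** The function $f$ depends on the order only through $A_z$, and is nondecreasing in $A_z$. The least bound therefore comes from keeping the smallest tensor stationary.

This completes the proof of the following result, in which Table 1 merely writes out $f(m)$.

*Every feasible point of Eq. 3 costs at least the entry of Table 1, where $A=A_z$ if the innermost index $z$ is fixed and $A=\min_zA_z$ if the loop order is free. For fixed $z$, the entry is the optimum if and only if the sizes in Eq. 6 are in range. For a free order, it is the optimum if and only if they are in range for some $z$ whose bound is least.*

| Row | Condition | $m$ | Cost |
|---|---|---|---|
| 1 | $M_L\le A$ | $M_L$ | $A+2KV/\sqrt{M_L}$ |
| 2 | $A<M_L<D$ | $M_L$ | $M_L+2KV/\sqrt{M_L}$ |
| 3 | $A<M_L$ and $A\le D\le M_L$ | $D$ | $3D$ |
| 4 | $D<A<M_L$ | $A$ | $A+2KV/\sqrt A$ |

Table 1: The value $f(m)$, with $K=\sqrt{N_rN_s\sigma_w\sigma_h}$, $V=N_cN_kN_{bhw}/P$ and $D=(KV)^{2/3}$.

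Taking $A=A_c$ gives Table 1 of [8], and taking $A=\min_zA_z$ gives Table 2 of [8], with three necessary adjustments.

- The range condition is tacit in [8], which uses the tile sizes of Eq. 6 without checking their bounds. We have shown that it cannot be dropped.
- Table 1 of [8] reports $3D$ in our Row 4, although Eq. 7 there has the correct, larger value. For example, with $K=N_c=1$, $N_k=N_{bhw}=16$, $P=4$ and $M_L>64$, the optimum is 80 while $3D=48$. Row 4 never occurs for a free order, because $A_cA_kA_{bhw}=D^3/P$ forces $\min_zA_z\le D$.
- The first row of Table 2 of [8] has the weights $a_z$ in its condition but omits them from the minimum in its cost. Eq. 4 shows that they belong in both.

No entry printed in [8] exceeds ours. Each printed entry is thus proved to be a lower bound for all parameters, and to be the optimum whenever it actually is.

The two links to the problem with halos, Eq. 2, now follow by substitution.

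- **A lower bound for all valid tile sizes.** A feasible point of Eq. 2 is feasible for Eq. 3 with $M_L=M$, and $cost\ge cost_L$ because $\eta\ge1$. So Table 1 with $M_L=M$ bounds its cost from below. The same holds for the other loop orders.

- **A valid, efficient tiling.** As in [8], take $M_L=M-\frac{3K}{2}\big(\sqrt{9K^2+4M}-3K\big)$, which solves $M_L+3K\sqrt{M_L}=M$. Use the in-range solution for $z=c$ with $T_c=1$, and factor $T_{bhw}$ and then $W_{bhw}$ over $b,h,w$ within the bounds of Eq. 1. By Eq. 6,
$$g=m+(1+\eta)K\sqrt m,\qquad cost=f(m)+(\eta-1)\frac{KV}{\sqrt m}\le\frac{1+\eta}{2}f(m).$$
Hence $g\le M$ whenever $\eta\le2$. This makes precise the assumption in [8] that halos are small, and it is necessary when $m=M_L$. Moreover, $f(m)\le f(tM_L/M)\le\sqrt{M/M_L}\,f(t)$ for all $0<t\le M$. The cost is therefore within a factor $\frac{1+\eta}{2}\sqrt{M/M_L}$ of the optimum of Eq. 2.

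## 2.2 Distributed CNN: Partitioned Memory

Now there is no global memory, and each processor has $M_D$ words. The construction of [8] amounts to simulating the global memory, and in that form it applies to every loop order. Fix a schedule from Sec. 2.1, with data movement $cost$ and total tile footprint $g$, halos included.

**Parameters for the Processor Grid:** Use $P_i=N_i/W_i$ processors along index $i$. By Eq. 1 these numbers have product $P$, and Eq. 6 gives $P_z=\max(1,m/A_z)$. Rows 1 and 4 have $P_z=1$, a 2D algorithm. Row 2 has $M_L/A_z$ layers, a 2.5D algorithm. Row 3 has $D/A_z$ layers regardless of further memory, a 3D algorithm.

**Initial Data Distribution:** Give each word of *In* and *Ker* one owner, so that every processor owns

$$S=\big(size(In)+size(Ker)\big)/P$$

words. Any such assignment will do. If $z=c$, each processor also keeps an accumulator for its $W_kW_{bhw}$ entries of *Out*. Otherwise *Out* is divided evenly among owners as well. All output storage starts at zero.

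**Collective Communication Schedule:** The processors execute Listing 1 in lockstep. Processors that differ only in the index a tensor lacks need the same tile of it at the same step. Each load is replaced by broadcasts to this group from the owners of the tile's words.

If $z=c$, output tiles are computed inside the accumulators, which are summed along the $c$ dimension of the grid at the end. Otherwise, each update of an output tile is replaced by a reduction along that dimension into the owners. Every product is computed once and added once to its output entry, so the algorithm is correct.

**Cost Analysis:** As in [8], a processor is charged for its initial share of the inputs, the broadcast data it receives, and the data it contributes to reductions. The last two have the same volume as the transfers they replace. Thus, for every loop order,

$$cost_D=cost+S. \tag{7}$$

The overhead $S$ does not depend on the tiling, which is the final claim of [8]. For $z=c$, the memory used is

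$$g_D=g+S+(W_kW_{bhw}-T_kT_{bhw}), \tag{8}$$

which is Eq. 11 of [8]. At the solution of Eq. 6, the term in parentheses is $\max(A_c-m,0)$. It vanishes in Rows 2–4, giving the identity $g_D-g=S$ stated in [8]. In Row 1 that identity needs the additional term $A_c-M_L$, for the part of the output block outside the current tile.

For the other loop orders, $g+S+size(Out)/P$ words suffice. Since $A_c=size(Out)/P$, it is enough in every case to choose the tiling for the capacity $M=M_D-S-size(Out)/P$.

## 3 CONCLUSION

The costs of the 2D, 2.5D and 3D CNN algorithms of Li et al. all come from minimizing $\max(A,t)+2KV/\sqrt t$ over $0<t\le M_L$. One inequality proves the lower bound for every loop order, and its equality conditions give the tile sizes and the processor grid. No exchange argument, KKT conditions or comparison of subcases is needed.
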